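# Kernel Ridge Density Estimation with an Arbitrary Sketch: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal order of error of sketched log-density estimation in smoothing spline ANOVA models of fixed dimension with bounded eigenfunctions. The smoothness of the log-density lies between that of the kernel's Hilbert space and twice that. Once an intercept is included, every data-independent sketch whose rank is of the order of the statistical dimension attains the minimax rate in probability. The matrix need not be random, and no logarithmic oversampling is required. Conversely, no estimator in a sketch space of smaller order attains this rate, unless the sketch is built after inspecting a constant fraction of the sample. This does not follow by counting dimensions, because in density estimation the sketch space is itself informative about the target. For one periodic variable, we also identify the smooth densities that escape the lower bound.

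## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $e^{f_0}$ on $\mathcal X=[0,1]^r$. The function $f_0$ lies in the Hilbert space $\mathcal H$ with reproducing kernel

$$R(x,y)=\sum_{k\ge0}\rho_k\psi_k(x)\psi_k(y).$$

The main example is the periodic smoothing spline ANOVA space with smoothness $m$ and interactions of order at most $q$. Put $\Psi(x)=(R(X_1,x),\dots,R(X_n,x))^\top$. For a matrix $S\in\mathbb R^{p\times n}$, define

$$\mathcal H_S=\{c_0+c^\top S\Psi:\ c_0\in\mathbb R,\ c\in\mathbb R^p\},$$

$$\widehat f=\operatorname*{argmin}_{f\in\mathcal H_S}L_{n,\lambda}(f),\qquad L_{n,\lambda}(f)=-\frac1n\sum_{i=1}^nf(X_i)+\int_{\mathcal X}e^{f}+\lambda\|f\|_{\mathcal H}^2 .$$

The criterion goes back to Silverman (1982). The sketched estimator is proposed in the manuscript [KRD] listed in the references, which leaves open which $S$ may be used and how small $p$ can be. We have added the intercept $c_0$. This only strengthens our lower bounds, and an upper bound for all $S$ requires it: if $S\mathbf 1=0$, then $c^\top S\Psi$ integrates to zero, whereas a nonzero log-density has a negative integral.

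Fix $\nu\in[1,2]$ and $B_0\ge1$, and let

$$\Omega_\nu=\Big\{f\in\mathcal H:\ \sum_{k\ge0}\rho_k^{-\nu}\Big(\int f\psi_k\Big)^2\le B_0^2,\ \int e^f=1\Big\},\qquad d_n=\min\{k\ge1:\ n\rho_k^\nu\le k\}.$$

The class in [KRD] has $\nu=B_0=1$. We call $d_n$ the statistical dimension. Under Assumption A below,

$$d_n\asymp n^{\frac1{2m\nu+1}}(\log n)^{\frac{2m\nu(q-1)}{2m\nu+1}},\qquad \rho_{d_n}^\nu\asymp\Big(\frac{n}{(\log n)^{q-1}}\Big)^{-\frac{2m\nu}{2m\nu+1}}.$$

Suppose that $S$ may be chosen after inspecting $n_0$ observations. Under Assumption A, we show that the best squared $L_2$ error over $\Omega_\nu$ of an estimator in $\mathcal H_S$ has order

$$\rho^{\,\nu}_{(p\vee d_{n_0})\wedge d_n}.\tag{1.1}$$

When $n_0=0$, the estimator $\widehat f$ with a suitable $\lambda$ attains (1.1) for **every** matrix of rank $p$. So no data-independent sketch improves on another by more than a constant factor in the worst case. The upper bounds hold in probability, uniformly in $f_0$ and $S$. We do not identify the constants or address data-driven choices of $\lambda$.

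The lower bound meets a difficulty that is absent from regression. There the sketch space is determined by the covariates, so a dimension count applies. Here the same observations define the space and carry the signal. For example, if the density is $1+t\psi_k$, then the single row $S=\mathbf 1^\top$ provides the function

$$\rho_k^{-1}\Big\{\frac1n\sum_{i}R(X_i,\cdot)-1\Big\}=\log(1+t\psi_k)+O(t^2)+O_P\big(\rho_k^{-1}n^{-1/2}\big)\quad\text{in }L_2 .$$

One row thus approximates each of these mutually almost orthogonal targets, which no fixed space of small dimension can do.

**Earlier work.** Gu and Qiu (1993) analysed the density estimator with $S=I_n$. Gu and Kim (2002) and Gu (2013) show that a random subset of $n^{2/(2m\nu+1)+\delta}$ kernel sections suffices for smoothing splines. Meng et al. (2020) roughly halve this exponent in regression by space-filling selection.

The closest upper bound is that of Yang, Pilanci and Wainwright (2017) for fixed-design regression. They need $p\gtrsim d_n$ for Gaussian sketches, and additional logarithms for randomized orthogonal sketches. For random designs, Rudi, Camoriano and Rosasco (2015), Lin and Cevher (2018) and Wang and Wang (2026) reach the effective dimension up to logarithmic factors, for subsampling or for sketches with a concentration property. These arguments require the sketch to preserve a leading eigenspace. Theorem 1 assumes nothing about $S$ beyond its rank.

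On the negative side, Liu, Shang and Cheng (2018) exhibit a sketch of order below $d_n$ that is suboptimal in regression. We know of no earlier lower bound for sketched density estimation.

The proof of Lemma 3 adapts the multilevel correction of residuals in Krieg (2019), where each level has new samples. A general sketch mixes all observations, so we need a branching construction to recover independence. The potentials in Lemma 4 are inspired by the barrier method of Batson, Spielman and Srivastava (2012). Separating out observations of high leverage is an idea found in Cohen et al. (2015). The convexity step of Theorem 1 and the interpolation step of Theorem 4 follow [KRD], but no result of that manuscript is assumed.

## 2. Upper Bound

**Assumption A.**

*(i) The functions $\psi_0=1,\psi_1,\psi_2,\dots$ are orthonormal in $L_2(\mathcal X)$, and $\sup_k\|\psi_k\|_{\sup}\le b$.*

*(ii) We have $1=\rho_0\ge\rho_1\ge\cdots$ and $\rho_k\asymp k^{-2m}[\log(ek)]^{2m(q-1)}$ for $k\ge1$, where $m>1/2$ and $q\ge1$.*

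In the periodic ANOVA model, the eigenfunctions are products $\varphi_{i_1}(x_1)\cdots\varphi_{i_r}(x_r)$ of Fourier basis functions with at most $q$ nonconstant factors. Their eigenvalues have order $(i_1\cdots i_r)^{-2m}$. The number of such indices with $i_1\cdots i_r\le t$ has order $t(\log t)^{q-1}$, so Assumption A holds (see Lin, 2000).

Constants may depend on $\nu$, $B_0$ and the constants in Assumption A. A subscript $\epsilon$ indicates further dependence on $\epsilon$. We write $\|f\|_\lambda^2=\|f\|_{L_2}^2+\lambda\|f\|_{\mathcal H}^2$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Lemma 1.** *Under Assumption A, the following statements hold.*

*(i) For $1\le j\le k$, we have $\rho_j\lesssim(k/j)^{2m}\rho_k$ and $\sum_{l>k}\rho_l\lesssim k\rho_k$. Moreover, $k\rho_k\to0$.*

*(ii) We have $\|g\|_{\sup}\lesssim\|g\|_{\mathcal H}$. If $\lambda=\rho_d$ with $d\ge1$, then $\sum_k(1+\lambda/\rho_k)^{-1}\lesssim d$ and $\|g\|_{\sup}^2\lesssim d\|g\|_\lambda^2$.*

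*(iii) If the density of $X$ takes values in $[C_0^{-1},C_0]$, then the covariance operator $\Gamma$ of $(\psi_k(X))_{k\ge1}$ satisfies $C_0^{-1}I\preceq\Gamma\preceq C_0I$.*

*Proof.* Statement (i) follows from Assumption A(ii). Statement (ii) follows from (i) and the Cauchy–Schwarz inequality. For (iii), let $g=\sum_{k\ge1}v_k\psi_k$, and compare $\operatorname{Var}g(X)=\min_t\mathbb E\{g(X)-t\}^2$ with $\min_t\int(g-t)^2=\|v\|^2$. □

By (ii), statement (iii) applies with a single $C_0$ to all $f_0\in\Omega_\nu$. Put

$$z_i=\big(\psi_k(X_i)-\mathbb E\psi_k(X_i)\big)_{k\ge1}.$$

Let $W\subset\mathbb R^n$ be a nonrandom subspace of dimension $d$, with orthogonal projection $P$. For $F\subset[n]$, let $\tau(F)=\sum_{i\in F}P_{ii}$. Note that $P_{ii}\le1$ and $\sum_{i,j}P_{ij}^2=\tau([n])=d$.

The next lemma approximates a vector and splits the error into two parts. Each part is independent of a sizeable set of observations.

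**Lemma 2.** *Let $f_0\in\Omega_\nu$, and let $F$ be nonrandom with $\tau(F)\ge t\ge8$. There are nonrandom sets $F_1,F_2\subset F$ with $\tau(F_1),\tau(F_2)\ge t/4$ and the following property. Suppose that $v$ is a function of $(X_i)_{i\notin F}$ and is supported on the first $K$ coordinates. Then there is a random $w\in W$ such that*

$$v=\sum_jw_jz_j+u+\zeta^{(1)}+\zeta^{(2)},$$

*where*

*(i) $u$ vanishes on the first $K$ coordinates and $\|u\|\lesssim\|v\|$;*

*(ii) for $a=1,2$, the vector $\zeta^{(a)}$ is a function of $(X_i)_{i\notin F_a}$, and $\mathbb E\{(\zeta_k^{(a)})^2/\|v\|^2\}\lesssim d/t^2$ for every $k$, with $0/0=0$.*

*Proof.* Since $P_{ii}\le1$, we can greedily select disjoint sets $J,F_1\subset F$ whose masses $\tau$ lie in $[t/4,t/4+1]$. The remainder $F_2$ has mass at least $t/2-2\ge t/4$.

The construction is linear in $v$, so we may rescale and assume $\|v\|\le1$. Let $\Gamma_K$ be the leading $K\times K$ block of $\Gamma$, and let $y=\Gamma_K^{-1}v$, extended by zeros. Then $u=v-\Gamma y$ satisfies (i). Define

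$$\xi_i=\langle z_i,y\rangle,\qquad w_j=\frac1{\tau(J)}\sum_{i\in J}P_{ij}\xi_i,$$

$$\zeta^{(1)}=\Gamma y-\sum_{j\notin F_1}w_jz_j,\qquad \zeta^{(2)}=-\sum_{j\in F_1}w_jz_j .$$

The decomposition and the measurability claims are immediate. Up to sign, $\tau(J)\zeta_k^{(a)}$ is a sum of at most three terms of the forms

$$T_1=\sum_{i\in J}P_{ii}\{\xi_iz_{ik}-(\Gamma y)_k\},\qquad T_2=\sum_{i\in J}\sum_{j\in F'\setminus\{i\}}P_{ij}\xi_iz_{jk},\qquad T_3=\sum_{i\in J}\xi_i\sum_{j\notin F}P_{ij}z_{jk},$$

where $F'\subset F$.

Condition on $(X_i)_{i\notin F}$. The variables $\xi_i$, $i\in J$, are then independent and centered, with bounded variances, and $|z_{jk}|\le2b$.

- The summands of $T_1$ are independent and centered, so $\mathbb ET_1^2\lesssim\sum_iP_{ii}^2\le d$.
- In $T_2$, the summand $(i,j)$ is uncorrelated with every other summand except possibly $(j,i)$. Hence $\mathbb ET_2^2\lesssim\sum_{i,j}P_{ij}^2=d$.
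- The conditional second moment of $T_3$ is at most $C\sum_{i\in J}(\sum_{j\notin F}P_{ij}z_{jk})^2$, whose expectation is at most $Cd$.

Dividing by $\tau(J)^2\ge t^2/16$ proves (ii). □

**Lemma 3.** *Suppose that Assumption A holds, $f_0\in\Omega_\nu$, $d\ge8$, and $S$ is a nonrandom matrix of rank at least $d+1$. Let $\lambda=\rho_d$. With probability at least $1-\epsilon$,*

$$\inf_{g\in\mathcal H_S}\|g-f_0\|_\lambda^2\le C_\epsilon\rho_d^\nu .$$

*Proof.* Choose a $d$-dimensional subspace $W$ of the row space of $S$ that is orthogonal to $\mathbf 1$. Let $\alpha_k=\int f_0\psi_k$. Set $v^0_k=\alpha_k/\rho_k$ for $1\le k\le d$, and $v_k^0=0$ for $k>d$. Define

$$\omega_k=\rho_k^2+\rho_d\rho_k,\qquad \|x\|_\omega^2=\sum_{k\ge1}\omega_kx_k^2 .$$

For $w\in W$, the function $g=\alpha_0+\sum_iw_iR(X_i,\cdot)$ lies in $\mathcal H_S$. Since $\sum_iw_i=0$, its coefficient on $\psi_k$ is $\rho_k\sum_iw_iz_{ik}$ for $k\ge1$. The definition of $\Omega_\nu$ gives

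$$\sum_{k>d}\alpha_k^2(1+\lambda/\rho_k)\le2B_0^2\rho_d^\nu,\qquad\|v^0\|^2\le B_0^2\rho_d^{\nu-2}.$$

It therefore suffices to find $w\in W$ with

$$\Big\|v^0-\sum_iw_iz_i\Big\|_\omega\le C_\epsilon\rho_d\|v^0\|.\tag{2.1}$$

Let $K_\ell=\lfloor d/128^\ell\rfloor$. Lemma 1(i) implies

$$\omega_{K_\ell+1}+\frac1d\sum_{k>K_\ell}\omega_k\lesssim128^{4m\ell}\rho_d^2.\tag{2.2}$$

We build a binary tree. A node at depth $\ell$ carries a nonrandom set $F$ with $\tau(F)\ge d/4^\ell$. It also carries a vector $v$ that is supported on the first $K_\ell$ coordinates and is a function of $(X_i)_{i\notin F}$. The root is $([n],v^0)$. A node with $K_\ell=0$ has $v=0$ and is a leaf.

If $K_\ell\ge1$, then $d/4^\ell\ge8$, and we apply Lemma 2 with $t=d/4^\ell$. Write $\zeta^{(a)}=v^{(a)}+\widetilde\zeta^{(a)}$, where $v^{(a)}$ retains the first $K_{\ell+1}$ coordinates. The children are $(F_1,v^{(1)})$ and $(F_2,v^{(2)})$.

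Let $w$ be the sum of the weight vectors from all internal nodes. The decompositions telescope to

$$v^0-\sum_iw_iz_i=\sum_{\text{internal nodes}}\big(u+\widetilde\zeta^{(1)}+\widetilde\zeta^{(2)}\big).\tag{2.3}$$

At depth $\ell$, Lemma 2(ii) and (2.2) give

$$\mathbb E\frac{\|v^{(a)}\|^2}{\|v\|^2}\lesssim\frac{16^\ell K_{\ell+1}}d\le8^{-\ell},\qquad\mathbb E\frac{\|\widetilde\zeta^{(a)}\|_\omega^2}{\|v\|^2}\lesssim16^\ell\,128^{4m\ell}\rho_d^2 .$$

There are $4\cdot2^\ell$ such ratios at depth $\ell$. By Markov's inequality, with probability at least $1-\epsilon$, none of them, at any depth $\ell$, exceeds $8\cdot4^\ell/\epsilon$ times the bound on its mean.

On this event, $\|v^{(a)}\|^2\le C_\epsilon2^{-\ell}\|v\|^2$. Hence every node at depth $\ell$ satisfies

$$\|v\|\le C_\epsilon^\ell\,2^{-\ell(\ell-1)/4}\|v^0\|.$$

By Lemma 2(i) and (2.2), its contribution to (2.3) has $\omega$-norm at most $C_\epsilon^{\ell+1}\rho_d\|v\|$. The norm of (2.3) is thus at most

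$$\rho_d\|v^0\|\sum_{\ell\ge0}2^\ell C_\epsilon^{2\ell+1}2^{-\ell(\ell-1)/4}.$$

This series converges, which proves (2.1). □

**Theorem 1.** *Suppose that Assumption A holds. Let $1\le p\le n$, let $S$ be any nonrandom matrix of rank $p$, and take $\lambda=\rho_{p\wedge d_n}$. For every $f_0\in\Omega_\nu$ and $\epsilon\in(0,1)$,*

$$\mathbb P\big(\|\widehat f-f_0\|_\lambda^2\le C_\epsilon\,\rho_{p\wedge d_n}^{\nu}\big)\ge1-\epsilon .$$

*By conditioning, the same holds for a random matrix of rank $p$ that is independent of the data.*

*Proof.* The criterion is strictly convex and coercive, so $\widehat f$ exists and is unique. Put $d=p\wedge d_n$ and $\delta=\lambda^{\nu/2}$.

Comparing $\widehat f$ with the zero function gives $\lambda\|\widehat f\|_{\mathcal H}^2\le1+C\|\widehat f\|_{\mathcal H}$. This proves the claim whenever $d$ is bounded by a constant depending on $\epsilon$. We may therefore assume that $d$ is large.

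Let $\Delta_n=\sup_{\|g\|_\lambda\le1}|(\mathbb P_n-\mathbb P)g|$, where $\mathbb P_n$ is the empirical measure. Then

$$\mathbb E\Delta_n^2\le\frac{b^2}{n}\sum_k\frac1{1+\lambda/\rho_k}\overset{\rm(i)}\lesssim\frac dn\overset{\rm(ii)}\lesssim\delta^2 .$$

Here (i) is Lemma 1(ii), and (ii) holds because $n\rho_{d-1}^\nu>d-1$. Apply Lemma 3 with $d-1$ in place of $d$. There is a constant $A=A_\epsilon$ such that, with probability at least $1-\epsilon$, we have $\Delta_n\le A\delta$ and $\|f_*-f_0\|_\lambda\le A\delta$ for some $f_*\in\mathcal H_S$. We work on this event.

For $g\in\mathcal H$,

$$L_{n,\lambda}(f_0+g)-L_{n,\lambda}(f_0)=-(\mathbb P_n-\mathbb P)g+\int e^{f_0}(e^g-1-g)+\lambda\|g\|_{\mathcal H}^2+2\lambda\langle f_0,g\rangle_{\mathcal H}.$$

Since $x^{2-\nu}\le1+x$ for $x\ge0$, the Cauchy–Schwarz inequality gives $\lambda|\langle f_0,g\rangle_{\mathcal H}|\le B_0\delta\|g\|_\lambda$. Put $A'=A+2B_0$. Whenever $\|g\|_{\sup}\le1$, it follows that

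$$c\|g\|_\lambda^2-A'\delta\|g\|_\lambda\le L_{n,\lambda}(f_0+g)-L_{n,\lambda}(f_0)\le C\|g\|_\lambda^2+A'\delta\|g\|_\lambda.\tag{2.4}$$

Choose $B>A$ with $cB^2-A'B>CA^2+A'A$. Since $d\rho_d^\nu\to0$, Lemma 1(ii) shows that (2.4) applies to all $g$ with $\|g\|_\lambda\le B\delta$ once $d$ is large.

If $\|\widehat f-f_0\|_\lambda>B\delta$, then the segment from $f_*$ to $\widehat f$ contains a point $f_0+g$ with $\|g\|_\lambda=B\delta$. Convexity gives $L_{n,\lambda}(f_0+g)\le L_{n,\lambda}(f_*)$, which contradicts (2.4). □

## 3. Some Lemmas

For the lower bound, we reveal the observations one at a time and track how much of a target vector the sketch can capture.

A *state* consists of a matrix $A\in\mathbb R^{p\times K}$ and a positive semidefinite matrix $Q\in\mathbb R^{p\times p}$. Fix $\eta>0$, and let $\kappa_1=K/16$ and $\kappa_2=8b^2K$. For $j=1,2$, define

$$M_j=AA^\top+\kappa_jQ+\eta I,\qquad N_j=A^\top M_j^{-1}A,\qquad G_j(u,v)=(u+Av)^\top M_j^{-1}(u+Av).$$

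Then $0\preceq N_j\preceq I$ and $\operatorname{rank}N_j\le p$.

Given $s\in\mathbb R^p$ with $ss^\top\preceq Q$, and given $x\in\mathbb R^K$, an *update* replaces $(A,Q)$ by $(A+sx^\top,Q-ss^\top)$. Updated quantities carry a prime. Put $a_j=s^\top M_j^{-1}s$ and $c_b=1/(256b^2)$. Since $M_2\preceq128b^2M_1$, we have

$$a_1\le128b^2a_2.\tag{3.1}$$

**Lemma 4.** *Let $K\ge64p$. Suppose that $x$ is random, with $\|x\|^2\le4b^2K$ and $\frac12I\preceq\mathbb Exx^\top\preceq2I$. The following statements hold.*

*(i) $\mathbb E\operatorname{tr}N_2'-\operatorname{tr}N_2\ge a_2K/8-2\sqrt{a_2}\,\|\mathbb Ex\|$.*

*(ii) If $\mathbb Ex=0$ and $a_1\le c_b/K$, then for all $u\in\mathbb R^p$ and $v\in\mathbb R^K$,*

$$\mathbb EG_1'(0,v)\le G_1(0,v)+8a_1\|v\|^2,\qquad\mathbb EG_1'(u,0)\le(1+8a_1)G_1(u,0).$$

*Proof.* We suppress the index $j$. We have

$$G(u,v)=\max_c\{2c^\top(u+Av)-c^\top Mc\},$$

with maximizer $c_*=M^{-1}(u+Av)$. Put $e=v-A^\top c_*$, $\xi=x^\top e$ and $y_0=s^\top c_*$. Substituting $c=c_*+\delta$ in the corresponding formula for $G'$ gives

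$$G'-G=\max_\delta\big\{-\delta^\top M\delta+2y\xi-2y\,\delta^\top Ax+(\kappa-\|x\|^2)y^2\big\},\qquad y=y_0+s^\top\delta.\tag{3.2}$$

(i) We have $|2y\,\delta^\top Ax|\le\delta^\top M\delta+y^2\|x\|^2$ and $\kappa_2\ge2\|x\|^2$. Hence

$$G'-G\ge\max_\delta\{-2\delta^\top M\delta+2y\xi\}=2y_0\xi+a\xi^2/2 .$$

Take $u=0$, so that $e=(I-N)v$. Summing over $v$ in an orthonormal basis yields

$$\operatorname{tr}N'-\operatorname{tr}N\ge2s^\top M^{-1}A(I-N)x+\frac a2\|(I-N)x\|^2 .$$

Since $\|M^{-1/2}A\|\le1$, the first term has mean at least $-2\sqrt a\|\mathbb Ex\|$. The second has mean at least $a(K-p)/4\ge aK/8$.

(ii) Let $h^2=\delta^\top M\delta$ and $\gamma=x^\top Nx\le\|x\|^2$. Then $|y-y_0|\le\sqrt a\,h$ and $|\delta^\top Ax|\le\sqrt\gamma\,h$. The hypothesis on $a$ gives $a\|x\|^2\le1/64$ and $2a\kappa_1\le1/64$. Therefore

$$\begin{aligned}
2y\xi&\le2y_0\xi+4a\xi^2+h^2/4,\\
-2y\,\delta^\top Ax&\le2|y_0|\sqrt\gamma\,h+2\sqrt{a\gamma}\,h^2\le4\gamma y_0^2+h^2/2,\\
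(\kappa_1-\|x\|^2)y^2&\le(2\kappa_1-\|x\|^2/2)\,y_0^2+h^2/32 .
\end{aligned}$$

The last line uses $y_0^2/2-ah^2\le y^2\le2y_0^2+2ah^2$. The total coefficient of $h^2$ in (3.2) is negative, so

$$G'-G\le2y_0\xi+4a\xi^2+(4\gamma+2\kappa_1-\|x\|^2/2)\,y_0^2 .$$

The coefficient of $y_0^2$ has mean at most $8p+K/8-K/4\le0$. Consequently, $\mathbb EG'-G\le8a\|e\|^2$.

If $u=0$, then $\|e\|\le\|v\|$. If $v=0$, then $\|e\|^2\le c_*^\top Mc_*=G$. This proves both inequalities. □

We now construct the hypotheses. For even $K$, choose sets $\Lambda_1,\Lambda_2$ of $K/2$ positive indices each, with union $\Lambda$, such that

$$c\rho_K\le\rho_k\le\rho_K\quad(k\in\Lambda),\qquad\min_{k\in\Lambda_1}\rho_k\ge4\max_{k\in\Lambda_2}\rho_k.\tag{3.3}$$

By Assumption A(ii), consecutive blocks starting at $K+1$ and $LK+1$ have this property for a large constant $L$. The two separated blocks will prevent the sample mean from pointing toward the target, as it did in the example of Section 1.

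Let $D=\operatorname{diag}(\rho_k)_{k\in\Lambda}$, $\phi=(\psi_k)_{k\in\Lambda}$ and $\alpha=\rho_K^{\nu/2-1}/2$. For $\theta\in\{\pm K^{-1/2}\}^K$, define

$$g_\theta=\alpha\,\theta^\top D\phi,\qquad f_\theta=g_\theta-\log\int e^{g_\theta},\qquad\mu_\theta=\int\phi\,e^{f_\theta},\qquad\bar\mu_\theta=\frac{\mu_\theta}{\|\mu_\theta\|}.$$

**Lemma 5.** *Under Assumption A, the following statements hold for all large $K$, uniformly in $\theta$.*

*(i) $f_\theta\in\Omega_\nu$, $\ 1/2\le e^{f_\theta}\le2$, and $KL(e^{f_\theta},1)\lesssim\rho_K^\nu$.*

*(ii) As $K\to\infty$, we have $\|\mu_\theta\|\to0$ and $\big\|\bar\mu_\theta-D\theta/\|D\theta\|\big\|\to0$.*

*(iii) $\|\theta-t\bar\mu_\theta\|\ge1/2$ for every $t\in\mathbb R$.*

*Proof.* We have $\|g_\theta\|_{L_2}^2\asymp\rho_K^\nu$ and $\|g_\theta\|_{\sup}^2\lesssim K\rho_K^\nu\to0$. Since $\int g_\theta=0$, Taylor expansion gives

$$0\le\log\int e^{g_\theta}\le\|g_\theta\|_{L_2}^2,\qquad\|e^{f_\theta}-1-g_\theta\|_{L_2}\lesssim\|g_\theta\|_{\sup}\|g_\theta\|_{L_2}.$$

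Statement (i) follows from these bounds, from $\alpha^2\sum_k\rho_k^{2-\nu}\theta_k^2\le1/4$, and from $KL(e^{f_\theta},1)\le\int(e^{f_\theta}-1)^2$. Bessel's inequality gives $\|\mu_\theta-\alpha D\theta\|=o(\alpha\|D\theta\|)$, which proves (ii).

For (iii), pair each $k\in\Lambda_1$ with a distinct $l\in\Lambda_2$. For every $t$,

$$(1-t\rho_k)^2+(1-t\rho_l)^2\ge\frac{(\rho_k-\rho_l)^2}{\rho_k^2+\rho_l^2}\ge\frac9{17}.$$

Thus $\|\theta-tD\theta\|^2\ge9/34>1/4$, and (iii) follows from (ii). □

**Lemma 6.** *Let $\theta$ be uniform on $\{\pm K^{-1/2}\}^K$. Suppose that $Y$ has law $\mathbb P_\theta$ given $\theta$, and that some law $\mathbb P_*$ satisfies $KL(\mathbb P_\theta,\mathbb P_*)\le\mathcal I$ for all $\theta$. If $N=N(Y)$ satisfies $0\preceq N\preceq I$ and $\operatorname{tr}N\le p$, then*

$$\mathbb E\,\theta^\top N\theta\le(4\mathcal I+2p)/K .$$

*Proof.* Let $Z$ be a standard Gaussian vector. For fixed $N$,

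$$\mathbb Ee^{K\theta^\top N\theta/4}=\mathbb Ee^{\sqrt{K/2}\,Z^\top N^{1/2}\theta}\le\mathbb Ee^{Z^\top NZ/4}=\det(I-N/2)^{-1/2}\le e^{p/2}.$$

Now apply the entropy inequality $\mathbb E_{\mathbb Q}U\le KL(\mathbb Q,\mathbb Q')+\log\mathbb E_{\mathbb Q'}e^U$ with $U=K\theta^\top N\theta/4$. Here $\mathbb Q$ is the joint law of $(\theta,Y)$, and $\mathbb Q'$ is the product of the prior and $\mathbb P_*$. □

## 4. Lower Bound

An *$n_0$-adaptive sketch* is a procedure that inspects at most $n_0$ observations and then outputs $S\in\mathbb R^{p\times n}$. It may use independent randomness, and each inspected index may depend on what has already been seen. The case $n_0=0$ covers all data-independent sketches. The case $n_0=n$ covers all sketches.

**Theorem 2.** *Suppose that Assumption A holds, and let $\epsilon\in(0,1)$. There is $c_\epsilon>0$ with the following property. For all $n,p\ge1$, all $0\le n_0\le n$, and every $n_0$-adaptive sketch with $p$ rows, some $f_0\in\Omega_\nu$ satisfies*

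$$\mathbb P_{f_0}\Big(\inf_{g\in\mathcal H_S}\|g-f_0\|_{L_2}^2\ge c_\epsilon\,\rho_{p\vee d_{n_0}}^\nu\Big)\ge1-\epsilon .$$

***Proof of Theorem 2.*** Let $K=2B(p\vee d_{n_0})$, where $B$ is a large integer depending only on $\epsilon$ and the fixed constants. Draw $\theta$ uniformly, and generate the data from $e^{f_\theta}$. We write $\mu=\mu_\theta$ and $\bar\mu=\bar\mu_\theta$. Let $s_1,\dots,s_n$ be the columns of $S$, and put $\Phi=\sum_is_i\phi(X_i)^\top$. For $\eta\ge0$, define

$$E_\eta=\inf_{c\in\mathbb R^p,\,t\in\mathbb R}\big\{\|\theta-t\bar\mu-\Phi^\top c\|^2+\eta\|c\|^2\big\}.$$

The coefficients of $g=c_0+c^\top S\Psi$ on $\Lambda$ form the vector $D\Phi^\top c$, and those of $f_\theta$ form $\alpha D\theta$. By (3.3), every $g\in\mathcal H_S$ therefore satisfies

$$\sum_{k\in\Lambda}\Big(\int(g-f_\theta)\psi_k\Big)^2\gtrsim\rho_K^\nu E_0.\tag{4.1}$$

We will show that $\mathbb P(E_\eta<3/16)\le\epsilon$ for every $\eta>0$. Since $E_\eta\downarrow E_0$ as $\eta\downarrow0$, the same bound then holds for $E_0$. Fixing a suitable $\theta$ and using $\rho_K\ge c_\epsilon\rho_{p\vee d_{n_0}}$ will complete the proof.

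Fix $\eta>0$, and let $J$ be the set inspected by the sketch. We start from the state

$$A=\sum_{i\in J}s_i\phi(X_i)^\top,\qquad Q=\sum_{i\notin J}s_is_i^\top,$$

and reveal the other observations in two stages. Each index is selected using only the past. Hence, given $\theta$ and the past, the unrevealed observations remain independent with density $e^{f_\theta}$.

*Step 1: influential observations.* While some unrevealed index satisfies $s_i^\top M_1^{-1}s_i>K^{-2}$, reveal the smallest such index and update with $s=s_i$ and $x=\phi(X_i)$. This rule does not involve $\theta$. Let $T$ be the number of these updates.

At each of them, (3.1) gives $a_2\gtrsim K^{-2}$. Since $\|\mu\|\to0$, Lemma 4(i) shows that, for large $K$, the conditional expected increase of $\operatorname{tr}N_2$ is at least $a_2K/16\gtrsim1/K$. This trace always lies in $[0,p]$, so

$$\mathbb E(T\mid\theta)\lesssim pK.\tag{4.2}$$

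Let $Y$ record the auxiliary randomness and everything revealed so far. Let $\mathbb P_*$ be its law when the data are uniform. The chain rule for relative entropy, Lemma 5(i) and (4.2) give

$$KL(\mathbb P_\theta,\mathbb P_*)\lesssim(n_0+pK)\rho_K^\nu\le d_{n_0}+K^2\rho_K .$$

Denote the current $M_1$ and $N_1$ by $M^\circ$ and $N^\circ$. Both are functions of $Y$. Apply Lemma 6 to $N^\circ$ and to $DN^\circ D/\rho_K^2$. Using $\|D\theta\|\asymp\rho_K$ and Lemma 5(ii), we obtain

$$\mathbb E\,\theta^\top N^\circ\theta+\mathbb E\,\bar\mu^\top N^\circ\bar\mu\le C/B+o(1).\tag{4.3}$$

Here $o(1)$ tends to zero as $K\to\infty$, uniformly in $n$, $\eta$ and the sketch.

*Step 2: the remaining observations.* Condition on $(\theta,Y)$. Reveal the remaining indices in increasing order, now updating with the **centered** vectors $x=\phi(X_i)-\mu$. Lemmas 1(iii) and 5(i) show that Lemma 4 applies.

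Write $M_{1,t}$, $N_{1,t}$ and $a_{1,t}$ for the quantities after $t$ such updates, where $a_{1,t}$ refers to the next index. Lemma 4(i), (3.1) and $0\le\operatorname{tr}N_2\le p$ imply

$$\mathbb E\sum_ta_{1,t}\lesssim p/K.\tag{4.4}$$

We must check that no observation becomes influential during this stage. Define

$$U_t=\operatorname{tr}(M^\circ M_{1,t}^{-1}),\qquad U_0=p .$$

Let $\sigma$ be the first time at which $U_t>c_bK$, or the final time if this never happens. Every index left after Step 1 satisfies $s_i^\top(M^\circ)^{-1}s_i\le K^{-2}$. Therefore

$$a_{1,t}\le U_tK^{-2}\le c_b/K\qquad(t<\sigma),$$

so Lemma 4(ii) applies before time $\sigma$.

Write $M^\circ=\sum_lu_lu_l^\top$, so that $U_t$ is the value of $\sum_lG_1(u_l,0)$ at time $t$. The second inequality in Lemma 4(ii) and (4.4) give

$$\mathbb EU_\sigma\le p+8c_bK\,\mathbb E\sum_ta_{1,t}\lesssim p .$$

Hence $\mathbb P(U_\sigma>c_bK)\lesssim p/K$.

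Let $N^\bullet$ be the final value of $N_1$. For a unit vector $v$ determined by $\theta$, the first inequality in Lemma 4(ii) gives

$$\mathbb E\,v^\top N^\bullet v\le\mathbb E\,v^\top N_{1,\sigma}v+\mathbb P(U_\sigma>c_bK)\le v^\top N^\circ v+Cp/K .$$

Take $v=\theta$ and $v=\bar\mu$, average over $(\theta,Y)$, and use (4.3). Since $K\ge B$, Markov's inequality shows that for large $B$, with probability at least $1-\epsilon$,

$$\theta^\top N^\bullet\theta\le1/100,\qquad\bar\mu^\top N^\bullet\bar\mu\le1/100.\tag{4.5}$$

*Step 3: restoring the mean.* In the final state, $Q=0$, and $A^\top c-\Phi^\top c$ is a multiple of $\bar\mu$ for every $c$. Absorbing this multiple into $t$ and minimizing over $c$ gives

$$E_\eta=\inf_t\,(\theta-t\bar\mu)^\top(I-N^\bullet)(\theta-t\bar\mu).$$

Let $y=\theta-t\bar\mu$. Lemma 5(iii) gives $\|y\|\ge1/2$, and hence $1+|t|\le2+\|y\|\le5\|y\|$. On the event (4.5),

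$$\|(N^\bullet)^{1/2}y\|\le(1+|t|)/10\le\|y\|/2 .$$

Thus $E_\eta\ge3/16$, as required. □

**Theorem 3.** *Suppose that Assumption A holds, $1\le p\le n$, $0\le n_0\le n$, and $\epsilon\in(0,1)$. Put $d=(p\vee d_{n_0})\wedge d_n$.*

*(i) For every $n_0$-adaptive sketch with $p$ rows and every estimator $\widetilde f\in\mathcal H_S$, some $f_0\in\Omega_\nu$ satisfies*

$$\mathbb P_{f_0}\big(\|\widetilde f-f_0\|_{L_2}^2\ge c_\epsilon\rho_d^\nu\big)\ge1-\epsilon .$$

*(ii) There are such a sketch and estimator for which every $f_0\in\Omega_\nu$ satisfies*

$$\mathbb P_{f_0}\big(\|\widetilde f-f_0\|_{L_2}^2\le C_\epsilon\rho_d^\nu\big)\ge1-\epsilon .$$

*In particular, the rate $\rho_{d_n}^\nu$ is attainable if and only if $p\gtrsim d_n$ or $n_0\gtrsim n$, that is, $\max\{p/d_n,\,n_0/n\}$ stays bounded away from zero.*

*Proof.* If $p\vee d_{n_0}\le d_n$, then (i) follows directly from Theorem 2. Otherwise, write $\widetilde f=c_0+w^\top\Psi$. The row $w^\top$ is an $n$-adaptive sketch, and Theorem 2 applied to it gives the bound $c_\epsilon\rho_{d_n}^\nu$.

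For (ii), if $p\ge d_{n_0}$, use Theorem 1 with any fixed matrix of rank $p$. If $p<d_{n_0}$, apply Theorem 1 to the first $n_0$ observations with the identity matrix, whose rank is $n_0\ge d_{n_0}$. Use the fitted coefficient vector, padded with zeros, as a row of $S$. The fitted function then belongs to $\mathcal H_S$.

The last assertion follows from Assumption A(ii) and the order of $d_n$. □

### *4.1. Derivative Estimation*

**Theorem 4.** *Consider the periodic ANOVA model. Let $\boldsymbol\beta$ have exactly $q$ nonzero entries, each equal to an integer $\beta<m$. Then Theorem 3(i) and (ii) hold for the loss $\|\partial^{\boldsymbol\beta}(\widetilde f-f_0)\|_{L_2}^2$, with $\rho_d^\nu$ replaced by $\rho_d^{\nu-\beta/m}$. When $n_0=0$, the estimator of Theorem 1 attains this rate for every $S$ of rank $p$.*

*Proof.* The functions $\partial^{\boldsymbol\beta}\psi_k$ are orthogonal, and

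$$\|\partial^{\boldsymbol\beta}\psi_k\|_{L_2}^2\lesssim\rho_k^{-\beta/m}\le\lambda^{-\beta/m}(1+\lambda/\rho_k).$$

Hence $\|\partial^{\boldsymbol\beta}g\|_{L_2}^2\lesssim\lambda^{-\beta/m}\|g\|_\lambda^2$, and the upper bounds follow from Theorem 1.

For the lower bound, consider the eigenfunctions that are nonconstant in all $q$ differentiated variables. They satisfy $\|\partial^{\boldsymbol\beta}\psi_k\|_{L_2}^2\asymp\rho_k^{-\beta/m}$. By the same counting formula as before, their $j$th largest eigenvalue has order $\rho_j$. We can therefore choose the sets in (3.3) among them. The derivative loss is then at least a constant times $\rho_K^{-\beta/m}$ times the left side of (4.1), and the proofs of Theorems 2 and 3 apply. □

## 5. A Fixed Density

The unfavourable density in Theorem 2 depends on $p$ and on the sketch. For one variable, we can also determine what happens at each fixed smooth density. Let $r=1$, let $m\ge1$ be an integer, and give the periodic space the norm

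$$\|f\|_{\mathcal H}^2=\Big(\int f\Big)^2+\int(f^{(m)})^2 .$$

**Theorem 5.** *Let $f_0$ be an infinitely differentiable periodic log-density.*

*(i) Suppose that, for some $\gamma\in\mathbb R$,*

$$f_0^{(2m)}=\gamma(e^{f_0}-1).\tag{5.1}$$

*Then the single row $S=\mathbf 1^\top$ gives $\mathbb E\inf_{g\in\mathcal H_S}\|g-f_0\|_{L_2}^2=O(1/n)$.*

*(ii) Otherwise, for every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $f_0$, $m$ and $\epsilon$, with the following property. For all $1\le p\le n$ and every nonrandom $S$ of rank $p$, with probability at least $1-\epsilon$,*

$$cp^{-4m}\le\inf_{g\in\mathcal H_S}\|g-f_0\|_{L_2}^2\le Cp^{-4m}.$$

*Proof.* (i) Comparing Fourier coefficients in (5.1) gives $f_0=c_0+(-1)^m\gamma\,\mathbb ER(X_1,\cdot)$ for a constant $c_0$. Replacing the expectation by the sample mean produces an element of $\mathcal H_S$ with mean squared error $O(1/n)$.

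(ii) The upper bound follows from Lemma 3 with $\nu=2$ and a sufficiently large $B_0$. For $p\le8$, take $g=0$.

For the lower bound, let $h_0=e^{f_0}$, $h_1=1$ and $h_2=(-1)^mf_0^{(2m)}$. These functions are linearly independent. Indeed, $f_0$ is nonconstant, and integrating a relation $h_2=c_1h_0+c_2$ would give $c_2=-c_1$, and hence (5.1).

Let $F(x)=\int_0^xe^{f_0}$. Choose a smooth function $\chi\ge0$, supported in $(0,1)$, with $\int\chi=1$. Define

$$\chi_j(x)=\sqrt K\,\chi\big(KF(x)-j+1\big),\qquad t_l=\Big(\int h_l\chi_j\Big)_{j=1}^K\quad(l=0,1,2).$$

A change of variables gives $t_0=\mathbf 1/\sqrt K$ and $t_l^\top t_{l'}\to\int h_lh_{l'}e^{-f_0}$ as $K\to\infty$. The limiting Gram matrix is positive definite. For large $K$, orthonormalization therefore produces $t_0,v_1,v_2$ with $t_2^\top v_2\ge c'>0$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the rows of $S[\chi_j(X_i)]_{i,j}$. The columns of this matrix are exchangeable, because the $F(X_i)$ are independent and uniform. Thus $\mathbb E\Pi$ commutes with permutations. Since $\operatorname{tr}\Pi\le p+1$ and $\Pi\mathbf 1=\mathbf 1$, every fixed unit vector $v\perp\mathbf 1$ satisfies

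$$\mathbb E\|\Pi v\|^2\le p/(K-1).$$

Take $K$ to be a large constant multiple of $p$. With probability at least $1-\epsilon/2$, both $\|\Pi v_1\|$ and $\|\Pi v_2\|$ are at most $1/10$. On this event, for every $t$,

$$\|(I-\Pi)(v_2-tv_1)\|^2\ge1+t^2-(1+|t|)^2/100\ge1/4 .$$

Hence there is a unit vector $y$, orthogonal to $v_1$ and to the range of $\Pi$, with $y^\top v_2\ge1/2$.

Set $u=\sum_jy_j\chi_j$. Then $\int u=0$ and $S(u(X_1),\dots,u(X_n))^\top=0$, so $u$ is orthogonal to $\mathcal H_S$ in $\mathcal H$. For every $g\in\mathcal H_S$,

$$c'/2\le y^\top t_2=\langle f_0-g,u\rangle_{\mathcal H}\overset{\rm(i)}\le\|f_0-g\|_{L_2}\|u^{(2m)}\|_{L_2}\overset{\rm(ii)}\le C'K^{2m}\|f_0-g\|_{L_2}.$$

Here (i) uses integration by parts and $\int u=0$. Step (ii) uses the chain rule and the disjoint supports of the $\chi_j$. Since $K\asymp p$, the lower bound follows. □

Case (i) contains nonuniform densities. For $m=1$, the equation $y''=1-e^y$ conserves $(y')^2/2+e^y-y$, so every nonconstant solution is periodic. If its period is $T$, then $f_0(x)=y(Tx)$ solves (5.1) with $\gamma=-T^2$. Integrating the equation shows that $\int e^{f_0}=1$.

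## References

[KRD] (2023). *Kernel Ridge Density Estimation in Smoothing Spline ANOVA Models: a Random Sketching Approach*. Manuscript dated October 18, 2023.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*.

Gu, C. (2013). *Smoothing Spline ANOVA Models*, 2nd edition. Springer.

Gu, C. and Kim, Y.-J. (2002). Penalized likelihood regression: general formulation and efficient approximation. *Canadian Journal of Statistics*, 30(4):619–628.

Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: theory. *Annals of Statistics*, 21(1):217–234.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49:385–403.

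Lin, J. and Cevher, V. (2018). Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. arXiv:1803.04371.

Lin, Y. (2000). Tensor product space ANOVA models. *Annals of Statistics*, 28(3):734–755.

Liu, M., Shang, Z., and Cheng, G. (2018). Nonparametric testing under random projection. arXiv:1802.06308.

Meng, C., Zhang, X., Zhang, J., Zhong, W., and Ma, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. arXiv:2003.10609.

Rudi, A., Camoriano, R., and Rosasco, L. (2015). Less is more: Nyström computational regularization. arXiv:1507.04717.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10(3):795–810.

Wang, C. and Wang, Y. (2026). Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948.

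Yang, Y., Pilanci, M., and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Annals of Statistics*, 45(3):991–1023.
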